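\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PL}{\mathcal{P}_{\mu,L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{center}
\large\bf Global stability of locally accelerated fixed-step methods under the Polyak--\L ojasiewicz inequality: randomness is necessary and sufficient
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\textbf{Abstract.} Nesterov's method converges at an accelerated rate near the minimizers of a $C^2$ function satisfying the Polyak--\L ojasiewicz (PL) inequality. We study when such local acceleration is compatible with global stability. We treat all first-order methods whose coefficients are chosen in advance; they may vary in time, have any sign, and involve all past gradients. Let $\kappa$ be the condition number, and let $C/\kappa\le a\le1/\sqrt\kappa$. Suppose that a method contracts the error on quadratics by $e^{-aN}$ in $N$ steps, and that its coefficients are drawn from a law of entropy $\cH$. We construct a $C^\infty$ PL function, with a unique nondegenerate minimizer, on which it multiplies the expected optimality gap by at least $c\exp(c\kappa a^2N-\cH)$. For deterministic methods the exponent $\kappa a^2N$ is sharp up to a constant. Thus a stable deterministic method can improve on gradient descent by a constant factor at most, even on quadratics, and a stable accelerated method must consume randomness at a positive rate per iteration. Conversely, Nesterov's method with a random extrapolation length, of entropy at most $2+\frac12\log\kappa$, converges linearly from every starting point. Almost surely it has the asymptotic rate $1-(1-o(1))/\sqrt\kappa$ or better on every $C^2$ PL function.

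\medskip
\textbf{Keywords:} Nesterov's accelerated gradient method, Polyak--\L ojasiewicz inequality, global stability, lower bounds, randomized momentum

\medskip
\textbf{MSC codes.} 65K05, 90C26, 90C30, 90C60
\par}

\section{Introduction}
Let $f:\R^d\to\R$ be a $C^2$ function with $L$-Lipschitz gradient, and consider the problem
\begin{equation}\label{problem}
f_*:=\min_{x\in\R^d}f(x).
\end{equation}
In place of convexity, assume the Polyak--\L ojasiewicz (PL) inequality
\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f_*)\qquad\text{for all }x\in\R^d,
\end{equation}
and write $\kappa=L/\mu$. Gradient descent (GD) with step $1/L$ then reduces $f-f_*$ by the factor $1-1/\kappa$ at each step, from any starting point \cite{Polyak,KNS}. Nesterov's accelerated gradient method (NAG) is
\begin{equation}\label{NAG}
y^n=x^n+\beta(x^n-x^{n-1}),\qquad x^{n+1}=y^n-\alpha\nabla f(y^n).
\end{equation}
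Feng and Yuan \cite{FY} proved that NAG, tuned as in \cite{LRP} and started close enough to a minimizer, converges at the rate
\begin{equation}\label{FYrate}
1-\frac{2}{\sqrt{3\kappa+1}}+\varepsilon,
\end{equation}
even if the minimizers are not isolated. Kassing and Weissmann \cite{KW} had obtained the corresponding result for the Heavy Ball method under higher smoothness.

These theorems say nothing about other starting points, and their neighborhoods cannot be computed from $\mu$ and $L$. Nor can a uniform accelerated bound hold globally: the worst-case complexity under \eqref{PL} is of order $\kappa\log(1/\varepsilon)$ \cite{YFL}. This leaves one natural possibility open.
\begin{quote}
\it Is there a choice of stepsizes and momenta, however elaborate, that is as reliable as GD from every starting point and accelerates near the minimizers?
\end{quote}

Questions of this kind have been studied for recursions with constant parameters. The Heavy Ball method can cycle on strongly convex functions \cite{LRP}, and every tuning that accelerates on quadratics does so \cite{GTD}. The papers \cite{UPS,VSL} optimize the local rate of two-step methods subject to global convergence, on sector-bounded and on $C^2$ strongly convex functions respectively. In nonconvex optimization, momentum is usually kept stable by tests that reset or reduce it; see \cite{JNJ,US}. Randomization is an alternative. The continuized method of \cite{Even} evaluates gradients at the times of a Poisson process, and exponentially distributed step lengths also appear in \cite{ZC}. Hermant et al.\ \cite{Hermant1} proved that the continuized method converges globally under \eqref{PL} at a non-accelerated rate, and obtained accelerated rates under strong quasar-convexity. It also removes the need for safeguards when the Hessian is Lipschitz \cite{Hermant2}. These works do not decide whether the randomness is essential or only simplifies the analysis.

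\medskip
\textbf{Our contribution.} We answer the question for the whole class of fixed-step first-order methods \cite{DT}, deterministic or randomized. Suppose that such a method has the rate $e^{-a}$ on quadratics, where $C/\kappa\le a\le1/\sqrt\kappa$.
\begin{enumerate}
\item On some PL function its expected optimality gap grows by the factor $c\exp(c\kappa a^2N-\cH)$ in $N$ steps, where $\cH$ is the entropy of its coefficients (Theorem~\ref{lower}). For deterministic methods the answer is therefore no.
\item For deterministic methods the exponent $\kappa a^2N$ is sharp, from the speed of GD up to the accelerated regime (Theorem~\ref{sharp}).
\item With $O(\log\kappa)$ random bits per iteration, the answer is yes. A randomized NAG converges globally at a rate of the same order as GD, and almost surely accelerates on every $C^2$ PL function (Theorem~\ref{random}). This is a global counterpart of the theorem of \cite{FY}.
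\end{enumerate}
The first statement does not follow from the oracle lower bound \cite{YFL}, which asserts slow progress rather than instability.

Its proof has two parts. A method that is fast on quadratics must be unstable on some linear vector field $z\mapsto\sigma z$ in the complex plane; this follows from the maximum principle. That field is not the gradient of a PL function. However, any $m$ of its values are values of the gradient of a PL function with condition number $O(m)$. We link such functions into a chain that reproduces the unstable trajectory and loses only a constant factor every $m$ steps. Residual polynomials \cite{AS}, rotating planar trajectories \cite{GTD,PS} and chains of coordinates \cite{CDHS,YFL} are established tools for lower bounds. The new ingredient is the interpolation and coupling in Lemmas~\ref{interp}--\ref{chain}, which require no structure of the trajectory.

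\medskip
Section~\ref{S2} fixes the setting and states the theorems, which are proved in Section~\ref{S3}. Section~\ref{S4} gives examples and consequences, and Section~\ref{S5} lists what remains open.

\section{Preliminaries and main results}\label{S2}

\subsection{Problem settings, notations, and properties}
Fix $0<\mu<L$. Let $\PL$ be the class of $C^2$ functions on $\R^d$, with $d$ arbitrary, that have an $L$-Lipschitz gradient, attain their minimum and satisfy \eqref{PL}. If $\mathcal S$ is the set of minimizers of $f\in\PL$, then by \cite[Theorem 2 and its proof]{KNS},
\begin{equation}\label{EB}
f(x)-f_*\ge\tfrac\mu2\dist(x,\mathcal S)^2,\qquad\|\nabla f(x)\|\ge\mu\dist(x,\mathcal S).
\end{equation}

\begin{definition}
A \emph{deterministic fixed-step method} with $N\ge1$ gradient evaluations is a real array $(h_{n,i})_{0\le i<n\le N}$. From a starting point $x^0$ it computes
\begin{equation}\label{method}
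y^n=x^0-\sum_{i<n}h_{n,i}\nabla f(y^i),\qquad0\le n\le N,
\end{equation}
and returns $x^{\rm out}=y^N$. A \emph{randomized fixed-step method} draws its array from a countable list, with probabilities $\pi_1,\pi_2,\dots$. Its \emph{entropy} is $\cH=-\sum_k\pi_k\log\pi_k$. The arrays and probabilities may depend on $\mu$, $L$ and $N$, but not on $f$ or $x^0$.
\end{definition}

This class contains GD with any stepsize schedule, NAG and the Heavy Ball method with any parameter schedules, and methods with scheduled restarts or averaged outputs. The last row of the array only describes the output. For \eqref{NAG} we take $x^{-1}=x^0$ and $x^{\rm out}=x^N$.

The \emph{residual polynomials} of an array are defined by
\begin{equation}\label{poly}
p_n(\lambda)=1-\lambda\sum_{i<n}h_{n,i}\,p_i(\lambda),\qquad0\le n\le N.
\end{equation}
They satisfy $p_n(0)=1$ and $\deg p_n\le n$, and $y^n=p_n(\lambda)x^0$ when $f(x)=\lambda x^2/2$. We compare
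\[
\cQ:=\sup_{\lambda\in[\mu,L]}\E\,p_N(\lambda)^2
\qquad\text{and}\qquad
\cW:=\sup_{f\in\PL,\ x^0\notin\mathcal S}\frac{\E f(x^{\rm out})-f_*}{f(x^0)-f_*}.
\]
The number $\cQ$ is the supremum defining $\cW$ restricted to quadratics. It measures local speed, whereas $\cW$ measures global stability.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We identify $\CC^k$ with $\R^{2k}$ and use its real inner product, so that multiplication by $b\in\CC$ has as adjoint multiplication by $\bar b$. We write $C^{1,1}$ for functions with a globally Lipschitz gradient. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

We use two classical results \cite[Chapter VI, Theorems 2 and 4]{Stein}. The second is stated there for $r=1$, and the general case follows by scaling.

\smallskip\noindent
\textbf{Regularized distance.} For a nonempty closed set $Y$ in $\R^2$ or $\R^4$, there is a function $d_Y$, smooth off $Y$, with $c\dist(\cdot,Y)\le d_Y\le\dist(\cdot,Y)$. Off $Y$ it satisfies $\|\nabla d_Y\|\le C$ and $\|\nabla^2d_Y\|\le C/d_Y$.

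\smallskip\noindent
\textbf{Whitney extension.} Let $Z\subset\R^2$ be closed and let $M,r>0$. Suppose that $\phi:Z\to\R$ and $V:Z\to\R^2$ satisfy $|\phi|\le Mr$, $|V|\le M$, $\Lip(V)\le M/r$, and
\[
|\phi(y)-\phi(x)-\langle V(x),y-x\rangle|\le M|y-x|^2/r\qquad(x,y\in Z).
\]
Then some $g\in C^{1,1}(\R^2)$ satisfies $g=\phi$ and $\nabla g=V$ on $Z$, with $|g|\le CMr$, $|\nabla g|\le CM$ and $\Lip(\nabla g)\le CM/r$.

\subsection{Main results}
The first theorem relates local speed, global stability and randomness.

\begin{thm}\label{lower}
There are absolute constants $c_0,C_0>0$ with the following property. Suppose that a fixed-step method with $N$ gradient evaluations and entropy $\cH<\infty$ satisfies
\[
\cQ\le e^{-2aN},\qquad\text{where}\quad\frac{C_0}{\kappa}\le a\le\frac1{\sqrt\kappa}.
\]
Then there are $f\in\PL$ and $x^0\notin\mathcal S$ such that
\begin{equation}\label{main}
\E f(x^{\rm out})-f_*\ \ge\ c_0\exp\big(c_0\kappa a^2N-\cH\big)\,\big(f(x^0)-f_*\big).
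\end{equation}
The function $f$ is $C^\infty$, has the origin as its only minimizer, and is a positive definite quadratic form near the origin. For a deterministic method, $\cH=0$ and one can take $d\le4N$.
\end{thm}

For deterministic methods, NAG itself attains this exponent.

\begin{thm}\label{sharp}
Let $1/N\le a\le1/(16\sqrt\kappa)$. Then $N$ steps of \eqref{NAG} with $\alpha=64a^2/\mu$ and $\beta=1-8a$ satisfy
\[
\cQ\le e^{-2aN}\qquad\text{and}\qquad\cW\le\exp\big(64\kappa a^2N\big).
\]
\end{thm}

By \eqref{main}, a method with $a$ of order $1/\sqrt\kappa$ and $\cW\le1$ must have $\cH\ge cN-C$. We next show that entropy linear in $N$ is enough. For an integer $K\ge1$, let $\tau_0,\tau_1,\dots$ be independent with the geometric law
\begin{equation}\label{geom}
\mathbb P(\tau_n=j/K)=\tfrac1K\big(1-\tfrac1K\big)^{j-1},\qquad j=1,2,\dots.
\end{equation}
This law has mean $1$, variance $1-1/K$ and entropy at most $1+\log K$. Starting from $x^0$ and $v_0=0$, define
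\begin{equation}\label{RNAG}
y^n=x^n+\tau_nv_n,\qquad x^{n+1}=y^n-\alpha\nabla f(y^n),\qquad v_{n+1}=\beta\big(v_n-\alpha\nabla f(y^n)\big).
\end{equation}
With the output $x^N$, this is a randomized fixed-step method. For $K=1$ it is exactly \eqref{NAG}. As $K\to\infty$, the law \eqref{geom} tends to the exponential law used in \cite{Even,ZC,Hermant1}.

\begin{thm}\label{random}
Let $\delta\in(0,1)$ and $\nu=(1-\delta)^2/\kappa$. Run \eqref{RNAG} with
\[
\alpha=\frac{1-\delta}{L},\qquad\beta=\big(\sqrt{1+\nu}-\sqrt\nu\big)^2,\qquad K=\lceil\sqrt\kappa\,\rceil,
\]
and put
\begin{equation}\label{rho}
\rho:=\sqrt{\beta(1+\nu/\delta)}\ \le\ 1-\frac{1-\delta}{\sqrt\kappa}+\frac1{\delta\kappa}.
\end{equation}
\begin{enumerate}
\item[(i)] For every $N$,
\[
\cH\le\big(2+\tfrac12\log\kappa\big)N,\qquad\cQ\le\delta^{-1}\rho^{2N},\qquad\cW\le\Big(1+\frac{\delta(1-\delta)}\kappa\Big)^{-N}.
\]
\item[(ii)] For every $f\in\PL$ and every $x^0\in\R^d$, almost surely $x^n$ converges to a minimizer $x_\infty$, and
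\[
\limsup_{n\to\infty}\|x^n-x_\infty\|^{1/n}\le\rho .
\]
\end{enumerate}
\end{thm}

For fixed $\delta$ and large $\kappa$, one method thus has a global rate $1-\Theta(1/\kappa)$ and an asymptotic rate $1-\Theta(1/\sqrt\kappa)$. The choice $\delta=\kappa^{-1/4}$ gives $\rho\le1-\kappa^{-1/2}+2\kappa^{-3/4}$. As in \cite{FY}, the minimizers need not be isolated and the Hessian need only be continuous.

\begin{remark}
Theorem~\ref{lower} does not cover methods that choose their coefficients or their output by inspecting function values or gradients. It shows that a stable accelerated method needs either such feedback or randomness.
\end{remark}

\section{Proof of main results}\label{S3}

\subsection{Technical lemmas}
Lemmas~\ref{interp}--\ref{harmonic} serve the lower bound, and Lemmas~\ref{energy}--\ref{quad} serve the upper bounds. We first show that on a finite set a linear field agrees with the gradient of a small function. The points may be arbitrarily close together. The path construction in the proof is modeled on that for cyclically monotone maps \cite{Rock}.

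\begin{lemma}\label{interp}
Let $Z\subset\CC\setminus\{0\}$ have at most $m$ points, where $m\ge1$. Let $b\in\CC$ with $|b|\le4$, and let $0<\varepsilon\le1/4$. There is $g\in C^{1,1}(\CC)$, vanishing near the origin, such that $\nabla g(z)=bz$ on $Z$ and
\[
|g(z)|\le C\varepsilon|z|^2,\qquad|\nabla g(z)|\le C|z|,\qquad\Lip(\nabla g)\le Cm/\varepsilon .
\]
\end{lemma}

\begin{proof}
We begin at unit scale. Let $V$ be a $1$-Lipschitz vector field with $|V|\le1$, supported in $A=\{1\le|z|\le4\}$. We construct $g_0$, supported in $\{1/2\le|z|\le8\}$, such that
\begin{equation}\label{unit}
\nabla g_0=V\ \text{ on }Z,\qquad|g_0|\le C\varepsilon,\qquad|\nabla g_0|\le C,\qquad\Lip(\nabla g_0)\le Cm/\varepsilon .
\end{equation}

\emph{Step 1: function values.} Put $r=\varepsilon/m$. Let $\gamma(t)=t^2/r$ for $0\le t\le r$ and $\gamma(t)=2t-r$ for $t\ge r$. This function is convex, and $2t-r\le\gamma(t)\le\min\{2t,t^2/r\}$. Give each ordered pair of points of $Z$ the weight
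\[
w(x,y)=\langle V(x),y-x\rangle+\gamma(|y-x|)\ \ge\ |y-x|-r .
\]
Consider a simple cycle of Euclidean length $\Lambda$; it has at most $m$ edges. The sum of its inner products is at most $\Lambda$ in absolute value. It is also at most $\Lambda^2$, because subtracting from $V$ its value at one vertex does not change the sum. By convexity, the $\gamma$-terms add up to at least $m\gamma(\Lambda/m)$. This equals $\Lambda^2/\varepsilon$ if $\Lambda\le\varepsilon$, and $2\Lambda-\varepsilon\ge\Lambda$ otherwise. Hence every cycle has nonnegative weight.

Let $\phi(y)$ be the least weight of a path in $Z$ ending at $y$, the trivial path included. The minimum is attained on a simple path. A simple path of length $\Lambda$ has weight at least $\Lambda-\varepsilon$, so $-\varepsilon\le\phi\le0$. Moreover,
\begin{equation}\label{far}
\phi(y)=0\qquad\text{if }\dist(y,A)\ge\varepsilon .
\end{equation}
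Indeed, a path to such a point either has a vertex in $A$, and then $\Lambda\ge\varepsilon$, or has only nonnegative weights. Applying $\phi(y)\le\phi(x)+w(x,y)$ in both directions gives
\[
|\phi(y)-\phi(x)|\le3|y-x|,\qquad|\phi(y)-\phi(x)-\langle V(x),y-x\rangle|\le2|y-x|^2/r .
\]

\emph{Step 2: extension.} Extend $\phi$ to a $3$-Lipschitz function on $\CC$ with values in $[-\varepsilon,0]$, and mollify it at scale $r$. The result $g_1$ satisfies $|g_1|\le\varepsilon$, $|\nabla g_1|\le3$ and $\Lip(\nabla g_1)\le C/r$, and $|g_1-\phi|\le3r$ on $Z$. Whitney's theorem therefore applies to $(\phi-g_1,V-\nabla g_1)$ with an absolute $M$. Call the extension $g_2$.

Let $g_0$ be the product of $g_1+g_2$ with a fixed smooth cutoff that equals $1$ on $\{3/4\le|z|\le5\}$ and is supported in $\{1/2\le|z|\le8\}$. At points of $Z$ outside the first of these annuli, $g_1+g_2$ and its gradient vanish, by \eqref{far}. Hence \eqref{unit} holds.

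\emph{Step 3: all scales.} Choose a smooth $\omega$ supported in $A$ with $\sum_{k\in\mathbb Z}\omega(2^{-k}z)=1$ for $z\ne0$. Up to an absolute factor, the field $V(z)=\omega(z)bz$ is of the type above. Let $g^{(k)}$ satisfy \eqref{unit} for this field and the set $2^{-k}Z$, with $g^{(k)}=0$ if that set misses $A$. Put $g(z)=\sum_k4^kg^{(k)}(2^{-k}z)$. The sum is finite and its supports have bounded overlap, which gives the three estimates. On $Z$ we have $\nabla g(z)=\sum_k\omega(2^{-k}z)bz=bz$.
\end{proof}

Next we obtain a PL function, using a second complex variable to exclude critical points. For $u=(z,s)\in\CC^2$, let
\[
q(u)=|z|^2+|s|^2+\langle z,s\rangle .
\]
The Hessian of $q$ has eigenvalues $1$ and $3$.

\begin{lemma}\label{block}
Let $Z\subset\CC\times\{0\}$ have at most $m$ points, and let $1/2\le|b|\le2$. There is $\psi\in C^{1,1}(\CC^2)$, equal to $q$ near the origin, such that $\nabla\psi(u)=bu$ on $Z$ and
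\[
\tfrac14\|u\|^2\le\psi(u)\le2\|u\|^2,\qquad\tfrac15\|u\|\le\|\nabla\psi(u)\|\le C\|u\|,\qquad\Lip(\nabla\psi)\le Cm .
\]
\end{lemma}

\begin{proof}
Regard $Z$ as a subset of $\CC$. Since $\nabla q(0)=0$, we may assume that $0\notin Z\ne\emptyset$. Take $g$ from Lemma~\ref{interp} with $b-2$ in place of $b$, and put
\[
\psi_0(z,s)=q(z,s)+g(z)\,\chi\big(8|s|/|z|\big).
\]
The second term is zero for $z$ near $0$ and is supported in the cone $\mathcal C=\{|s|\le|z|/4\}$. Its $s$-gradient has norm at most $C\varepsilon|z|$. Fix an absolute $\varepsilon$ so small that this is at most $|z|/4$ and that $|g|\le|z|^2/8$. On $\mathcal C$,
\[
|\nabla_s\psi_0|\ge|z+2s|-|z|/4\ge|z|/4\ge\|u\|/5,
\]
and off $\mathcal C$ we have $\psi_0=q$. Hence $\|\nabla\psi_0(u)\|\ge\|u\|/5$ everywhere. The product rule gives $\|\nabla\psi_0(u)\|\le C\|u\|$ and $\Lip(\nabla\psi_0)\le Cm$. For $z\in Z$ we have $\nabla\psi_0(z,0)=(bz,z)$.

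It remains to cancel the second component at these points. For $0<\eta\le1/4$, let
\[
\psi=\psi_0-\psi_1,\qquad\psi_1(z,s)=\langle z,s\rangle\,\chi\Big(\frac{m\,d_Z(z)}{\eta|z|}\Big)\,\chi\Big(\frac{m|s|}{\eta^2|z|}\Big).
\]
The function $\psi_1$ is smooth and is zero for $z$ near $0$. For $z\in Z$ we have $\nabla\psi_1(z,0)=(0,z)$, so $\nabla\psi(z,0)=(bz,0)$. On the support of $\psi_1$, which lies in $\mathcal C$,
\begin{equation}\label{supp}
\dist(z,Z)\le C\eta|z|/m,\qquad|s|\le2\eta^2|z|/m .
\end{equation}
Each derivative of the first cutoff contributes at most a factor $Cm/(\eta|z|)$. For the second cutoff, the factor is $C/|z|$ for a $z$-derivative and $Cm/(\eta^2|z|)$ for an $s$-derivative. Therefore
\[
|\psi_1|\le|z|^2/8,\qquad|\nabla_z\psi_1|\le C\eta|z|,\qquad\|\nabla\psi_1\|\le C|z|,\qquad\|\nabla^2\psi_1\|\le Cm/\eta^2 .
\]
Let $(z,s)$ lie in the support of $\psi_1$, and let $z'\in Z$ be nearest to $z$. By \eqref{supp} and $\Lip(\nabla\psi_0)\le Cm$, we get $|\nabla_z\psi(z,s)-bz'|\le C\eta|z|$. Thus
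\[
|\nabla_z\psi(z,s)|\ge|z|/2-C\eta|z|\ge|z|/4\ge\|u\|/5
\]
for a small absolute $\eta$. Off that support, $\psi=\psi_0$. The remaining bounds follow by adding those for $\psi_0$ and $\psi_1$.
\end{proof}

The next lemma couples a variable $u$ to a second variable $w$. The total force on $u$ will be $bu$ in two situations: when $w=u$, and when $u\in Z$, whatever the value of $w$.

\begin{lemma}\label{couple}
Let $Z,b,\psi$ be as in Lemma~\ref{block}. There is $\Gamma\in C^{1,1}(\CC^2\times\CC^2)$ such that, for all $w,u$:
\begin{enumerate}
\item[(a)] $|\Gamma(w,u)|\le C\|w\|^2$, $\|\nabla\Gamma(w,u)\|\le C\|w\|$ and $\Lip(\nabla\Gamma)\le Cm$;
\item[(b)] $\nabla\psi(u)+\nabla_u\Gamma(w,u)=bu$ if $w=u$ or $u\in Z$;
\item[(c)] $\nabla_w\Gamma(w,u)=\bar bu$ if $w=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=Z\cup\{0\}$ and $t=\|u-w\|$. Define
\[
\Delta(w,u)=\psi(u)-\psi(w)-\langle bw,u-w\rangle,\qquad\zeta(w,u)=\chi\Big(\frac{d_Y(u)}{2t}\Big)\quad(t>0),
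\]
and
\[
\Gamma(w,u)=\langle bw,u\rangle-\psi(u)+\zeta\Delta,
\]
where $\zeta\Delta:=0$ on the diagonal $t=0$. Off the diagonal, $\zeta$ is smooth, with $\|\nabla\zeta\|\le C/t$ and $\|\nabla^2\zeta\|\le C/t^2$. Also
\[
\nabla_u\Delta=\nabla\psi(u)-bw,\qquad\nabla_w\Delta=bw-\nabla\psi(w)-\bar b(u-w).
\]
The field $u\mapsto\nabla\psi(u)-bu$ is $Cm$-Lipschitz and vanishes on $Y$. On the support of $\zeta$ we have $\dist(u,Y)\le Ct$, so this field has norm at most $Cmt$ on the segment $[w,u]$. Hence $\|\nabla\Delta\|\le Cmt$ and $|\Delta|\le Cmt^2$ there. Off the diagonal, the product rule now gives
\[
|\zeta\Delta|\le Cmt^2,\qquad\|\nabla(\zeta\Delta)\|\le Cmt,\qquad\|\nabla^2(\zeta\Delta)\|\le Cm\quad\text{a.e.}
\]
Thus $\zeta\Delta$ is $C^1$ everywhere, and its gradient is $Cm$-Lipschitz and vanishes on the diagonal. This proves the Lipschitz bound, (c), and (b) for $w=u$.

Wherever $\zeta=1$, we have
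\begin{equation}\label{decoupled}
\Gamma(w,u)=\langle bw,w\rangle-\psi(w).
\end{equation}
This holds near any point with $u\in Z$ and $w\ne u$. At such a point $\nabla_u\Gamma=0$, which completes (b).

If $\|u\|>2\|w\|$, then $d_Y(u)\le\|u\|\le2t$. So \eqref{decoupled} holds and gives the first two bounds in (a). If $\|u\|\le2\|w\|$, they follow from $|\Delta|\le C\|w\|t$, $\|\nabla\Delta\|\le C\|w\|$ and $\|\nabla\zeta\|\le C/t$.
\end{proof}

We can now reproduce the behavior of any array on any complex linear field.

\begin{lemma}\label{chain}
There are absolute constants $\theta\in(0,1/2]$ and $C_1\ge1$ with the following property. Let a deterministic fixed-step method, a number $\sigma\in\CC\setminus\{0\}$ and an integer $m\ge1$ be given, and put $J=\lceil N/m\rceil$. Then there are $x^0\ne0$ and $f\in C^\infty(\R^{4J})$, a quadratic form near $0$ and positive away from $0$, such that
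\[
\Lip(\nabla f)\le C_1m|\sigma|,\qquad\|\nabla f\|^2\ge\frac{|\sigma|}{1600}\,f,\qquad f(y^N)\ge\frac1{60}\,\theta^{2N/m}\,|p_N(\sigma)|^2f(x^0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the chain.} Let $\theta\le1/2$, to be fixed in Step 3. No constant $C$ below depends on it. Put $\hat\sigma=\sigma/|\sigma|$ and define
\[
b_J=\hat\sigma,\qquad b_j=\hat\sigma-\theta^2\bar b_{j+1}\quad(1\le j<J).
\]
By downward induction, $1/2\le|b_j|\le2$. Let $P_n=(p_n(\sigma),0)\in\CC^2$ and
\[
Z_j=\big\{\theta^{j-1}P_n:\ (j-1)m\le n<\min\{jm,N\}\big\}.
\]
Let $\psi_j$ and $\Gamma_j$ be given by Lemmas~\ref{block} and \ref{couple} for $(Z_j,b_j)$. For $x=(u_1,\dots,u_J)\in(\CC^2)^J$, set
\[
F=F_0+F_1,\qquad F_0(x)=\sum_{j=1}^J\psi_j(u_j),\qquad F_1(x)=\sum_{j=2}^J\Gamma_j(\theta u_{j-1},u_j).
\]
Each $u_j$ occurs in at most two terms of $F_1$. Hence, with constants independent of $J$,
\begin{equation}\label{Fbounds}
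\tfrac14\|x\|^2\le F_0\le2\|x\|^2,\quad\|\nabla F_0\|\ge\tfrac15\|x\|,\quad|F_1|\le C\theta^2\|x\|^2,\quad\|\nabla F_1\|\le C\theta\|x\|,
\end{equation}
and both gradients are $Cm$-Lipschitz.

\emph{Step 2: the trajectory.} Run the method on $|\sigma|F$ from $x^0=(\theta^{j-1}P_0)_{j=1}^J$. We claim that the $j$th block of $y^n$ is
\begin{equation}\label{track}
y^n_j=\theta^{j-1}P_n\qquad\text{whenever }n\le\min\{jm,N\}.
\end{equation}
This holds for $n=0$. Assume it at all times before $n$, and let $i<n\le\min\{jm,N\}$. Put $u=y^i_j=\theta^{j-1}P_i$.

The terms $\psi_j$ and $\Gamma_j$, the latter absent for $j=1$, together contribute $b_ju$ to $\nabla_{u_j}F(y^i)$. Indeed, if $i\ge(j-1)m$, then $u\in Z_j$. If $i<(j-1)m$, then $\theta y^i_{j-1}=u$ by the induction hypothesis. In both cases Lemma~\ref{couple}(b) applies, or Lemma~\ref{block} when $j=1$.

If $j<J$, then $y^i_{j+1}=\theta u$. By Lemma~\ref{couple}(c), the term $\Gamma_{j+1}$ contributes $\theta^2\bar b_{j+1}u$. The total is $\hat\sigma u$ in every case. By \eqref{method} and \eqref{poly},
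\[
y^n_j=\theta^{j-1}\Big(P_0-\sigma\sum_{i<n}h_{n,i}P_i\Big)=\theta^{j-1}P_n ,
\]
which proves \eqref{track}. No information about block $j$ after time $jm$ was needed. Taking $j=J$ gives
\begin{equation}\label{size}
\|y^N\|\ge\theta^{N/m}|p_N(\sigma)|,\qquad\text{while}\qquad\|x^0\|^2\le4/3 .
\end{equation}

\emph{Step 3: smoothing.} Let $T$ be the set of nonzero points among $y^0,\dots,y^{N-1}$. Choose $r>0$ such that $T$ lies outside the ball $B_{4r}$ about the origin and $F_0=\sum_jq(u_j)$ on $B_r$. Put
\[
\widetilde F=F_0+\big(1-\chi(\|x\|/r)\big)F_1 .
\]
The second term obeys the same bounds as $F_1$, with larger absolute constants. By \eqref{Fbounds}, we can fix an absolute $\theta$ such that
\[
\tfrac18\|x\|^2\le\widetilde F\le3\|x\|^2,\qquad\|\nabla\widetilde F\|\ge\tfrac1{10}\|x\|,\qquad\Lip(\nabla\widetilde F)\le Cm .
\]

Mollify $\widetilde F$ with an even kernel at scale $t<r/2$, subtract the value at the origin, and call the result $G_t$. On $B_{r/2}$ it equals $\widetilde F$, since mollification only adds a constant to a quadratic form. Its gradient is $Cm$-Lipschitz. As $t\to0$, both $G_t-\widetilde F$ and its gradient tend to zero uniformly.

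For $y\in T$, fix smooth functions $\omega_y$, equal to $1$ near $y$, with disjoint compact supports outside $B_r$. Let
\[
\widehat F(x)=G_t(x)+\sum_{y\in T}\omega_y(x)\,\big\langle\nabla\widetilde F(y)-\nabla G_t(y),\,x-y\big\rangle .
\]
The sum tends to zero in $C^2$ as $t\to0$. For small $t$, therefore,
\[
\tfrac1{10}\|x\|^2\le\widehat F\le4\|x\|^2,\qquad\|\nabla\widehat F\|\ge\tfrac1{20}\|x\|,\qquad\Lip(\nabla\widehat F)\le C_1m .
\]
Moreover $\nabla\widehat F=\nabla F$ on $T\cup\{0\}$. The method thus produces the same points on $f=|\sigma|\widehat F$ as on $|\sigma|F$. The assertions follow from the last display and \eqref{size}.
\end{proof}

To choose $\sigma$, we use a case of the two-constants theorem \cite{Ransford}.

\begin{lemma}\label{harmonic}
Let $U$ be subharmonic on $\CC$ with $U(0)=0$. Suppose that $U\le-A<0$ on $[\mu,\mu+R]$, where $R\ge4\mu$. Then
\[
\max_{|\sigma-\mu|=R}U(\sigma)\ge\tfrac14A\sqrt{R/\mu}.
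\]
\end{lemma}

\begin{proof}
Call the maximum $M$; it is nonnegative because $U(0)=0$. Let $\Omega$ be the disc $|\sigma-\mu|<R$ with the segment $[\mu,\mu+R)$ removed. The map $\sigma\mapsto\sqrt{(\mu-\sigma)/R}$ sends $\Omega$ onto the right half of the unit disc. Hence
\[
\omega(\sigma)=\frac4\pi\operatorname{Re}\arctan\sqrt{(\mu-\sigma)/R}
\]
is harmonic on $\Omega$ with values in $(0,1)$. It tends to $0$ on the slit and to $1$ on the circle, except at $\mu+R$. The maximum principle gives $U\le-A+(A+M)\omega$ on $\Omega$. Since $\omega(0)\le\frac4\pi\sqrt{\mu/R}$ and $R\ge4\mu$,
\[
M\ge A\Big(\frac\pi4\sqrt{R/\mu}-1\Big)\ge\Big(\frac\pi4-\frac12\Big)A\sqrt{R/\mu}.\qedhere
\]
\end{proof}

We turn to \eqref{RNAG}. The next lemma adapts the energy argument of \cite[Proposition 7]{Hermant1} from the exponential to the geometric law. We write $\E_n$ for the expectation conditional on $\tau_0,\dots,\tau_{n-1}$.

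\begin{lemma}\label{energy}
Let $f\in\PL$, $0<\alpha\le1/L$ and $0<\beta<1$. Then \eqref{RNAG} satisfies
\[
\E_n\Big[\big(1+\alpha\mu(1-\alpha L)\big)\big(f(x^{n+1})-f_*\big)+\frac{\|v_{n+1}\|^2}{2\alpha\beta^2}\Big]
\le f(x^n)-f_*+\Big(1+\frac{\alpha L}K\Big)\frac{\|v_n\|^2}{2\alpha}.
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=f(x^n+tv_n)$. Smoothness gives
\[
\phi\big(\tfrac jK\big)-\phi\big(\tfrac{j-1}K\big)\le\tfrac1K\phi'\big(\tfrac jK\big)+\tfrac{L}{2K^2}\|v_n\|^2 .
\]
Multiply by $\mathbb P(\tau_n\ge j/K)=K\,\mathbb P(\tau_n=j/K)$ and sum over $j\ge1$. The series converge absolutely, and we obtain
\[
\E_nf(y^n)\le f(x^n)+\E_n\langle\nabla f(y^n),v_n\rangle+\tfrac L{2K}\|v_n\|^2 .
\]
We also have
\begin{align*}
f(x^{n+1})&\le f(y^n)-\alpha\big(1-\tfrac{\alpha L}2\big)\|\nabla f(y^n)\|^2,\\
\frac{\|v_{n+1}\|^2}{2\alpha\beta^2}&=\frac{\|v_n\|^2}{2\alpha}-\langle\nabla f(y^n),v_n\rangle+\frac\alpha2\|\nabla f(y^n)\|^2 .
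\end{align*}
Take expectations and add the three relations. The inner products cancel, and the gradient terms leave $-\frac\alpha2(1-\alpha L)\E_n\|\nabla f(y^n)\|^2$. Finally,
$\|\nabla f(y^n)\|^2\ge2\mu(f(y^n)-f_*)\ge2\mu(f(x^{n+1})-f_*)$.
\end{proof}

On $f(x)=\lambda x^2/2$, with $t=\alpha\lambda$, one step of \eqref{RNAG} is the linear map
\[
A_t(\tau)(x,v)=\big((1-t)(x+\tau v),\ \beta v-\beta t(x+\tau v)\big).
\]

\begin{lemma}\label{quad}
Let $0<\alpha<1/L$ and $\beta,\delta\in(0,1)$. Suppose that $\nu:=(1-\beta)^2/(4\beta)\le(1-\delta)\alpha\mu$, and put $\rho^2=\beta(1+\nu/\delta)$. Then, for every $K\ge1$, $N$ steps of \eqref{RNAG} satisfy $\cQ\le\delta^{-1}\rho^{2N}$. Moreover, for each $t\in[\alpha\mu,\alpha L]$,
\[
\E\|A_t(\tau_{k-1})\cdots A_t(\tau_0)\|^2=O(\rho^{2k})\qquad(k\to\infty).
\]
\end{lemma}

\begin{proof}
Write $X=(x,v)$ and $M=A_t(1)$, so that $\det M=\beta(1-t)$. The quadratic form
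\[
D(X):=\det(MX,X)=\beta tx^2+(1-t)(1-\beta)xv+(1-t)v^2
\]
satisfies $D(MX)=\beta(1-t)D(X)$. Completing the square in each variable gives
\begin{equation}\label{Dpos}
D(X)\ge\beta t\,(1-\nu/t)\,x^2,\qquad D(X)\ge(1-t)(1-\nu/t)\,v^2 .
\end{equation}
Since $1-\nu/t\ge\delta$, the form $D$ is positive definite. Now $A_t(\tau)X=M(x+(\tau-1)v,v)$, and $\tau-1$ has mean $0$ and variance at most $1$. Hence
\[
\E D(A_t(\tau)X)\le\beta(1-t)\big(D(X)+\beta tv^2\big)\le\beta\Big(1-t+\frac t{1-\nu/t}\Big)D(X)\le\rho^2D(X).
\]
Iteration gives the second assertion. Starting from $X=(1,0)$, where $D(X)=\beta t$, and using the first inequality in \eqref{Dpos} gives the bound on $\cQ$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Let $p^{(k)}$ be the polynomial $p_N$ of the $k$th array, which has probability $\pi_k>0$. Define
\[
U(\sigma)=\sum_k\pi_k\log|p^{(k)}(\sigma)|.
\]
This function is subharmonic. Indeed, fix a disc about the origin and let $M_k\ge1$ be the maximum of $|p^{(k)}|$ on its closure. Lagrange interpolation at $N+1$ points of $[\mu,L]$ and $\cQ<\infty$ give $\sum_k\pi_kM_k^2<\infty$. So $U-\sum_k\pi_k\log M_k$ is a decreasing limit of subharmonic functions on the disc. We have $U(0)=0$, and Jensen's inequality gives $U\le-aN$ on $[\mu,L]$.

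Fix an absolute $\varepsilon>0$ with $2C_1\varepsilon^2\le1$ and $32C_1\log(1/\theta)\,\varepsilon\le1$. Put
\[
C_0=80/\varepsilon,\qquad R=\varepsilon^2\kappa a^2L,\qquad m=\Big\lfloor\frac L{2C_1R}\Big\rfloor .
\]
The assumptions on $a$ give $\sqrt{R/\mu}=\varepsilon\kappa a\ge80$ and $R\le L/(2C_1)$. In particular $\mu+R\le L$ and $m\ge1$. Lemma~\ref{harmonic} provides $\sigma$ with
\[
R/2\le|\sigma|\le2R,\qquad U(\sigma)\ge\tfrac\varepsilon4\kappa a^2N .
\]
Since $1/m\le4C_1R/L=4C_1\varepsilon^2\kappa a^2$, we also have
\begin{equation}\label{loss}
\theta^{2N/m}\ge\exp\big(-\tfrac\varepsilon4\kappa a^2N\big).
\end{equation}

Apply Lemma~\ref{chain} to the $k$th array with these $\sigma$ and $m$, obtaining $f_k$ and $x^0_k$. We have $C_1m|\sigma|\le L$ and $|\sigma|/1600\ge2\mu$, so $f_k\in\PL$. Replacing $(f_k,x_k^0)$ by $(t^2f_k(\cdot/t),\,tx_k^0)$ changes neither these constants nor the ratio of final to initial value. We may therefore assume that $f_k(x^0_k)=\pi_k$.

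By Jensen's inequality,
\[
\sum_k\pi_k^2\,|p^{(k)}(\sigma)|^2\ge\exp\big(2U(\sigma)-\cH\big)\ge\exp\big(\tfrac\varepsilon2\kappa a^2N-\cH\big).
\]
Choose a finite set $I$ of indices over which the sum is at least half of the right-hand side. On the product of the corresponding spaces, let
\[
f(x)=\sum_{k\in I}f_k(x_k),\qquad x^0=(x^0_k)_{k\in I}.
\]
Then $f\in\PL$ has the stated regularity, $f_*=0$, and $0<f(x^0)\le1$. Each array acts on the factors separately. If the $k$th array is drawn, the $k$th factor alone contributes at least $\frac1{60}\theta^{2N/m}|p^{(k)}(\sigma)|^2\pi_k$ to $f(x^{\rm out})$. By \eqref{loss},
\[
\E f(x^{\rm out})\ge\frac{\theta^{2N/m}}{60}\sum_{k\in I}\pi_k^2\,|p^{(k)}(\sigma)|^2\ge\frac1{120}\exp\big(\tfrac\varepsilon4\kappa a^2N-\cH\big).
\]
This proves \eqref{main} with $c_0=\min\{1/120,\varepsilon/4\}$. A deterministic method needs only one factor, of dimension $4\lceil N/m\rceil\le4N$.
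\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
\begin{proof}
We use \eqref{RNAG} with $K=1$. Here $\beta\ge1/2$, $\alpha L=64\kappa a^2\le1/4$, and $\nu=16a^2/\beta\le\alpha\mu/2$. Lemma~\ref{quad} applies with $\delta=1/2$, and
\[
\rho^2=\beta(1+2\nu)=\tfrac12(1+\beta^2)\le1-4a .
\]
Since $aN\ge1$, we get $\cQ\le2e^{-4aN}\le e^{-2aN}$. By Lemma~\ref{energy}, the quantity $f(x^n)-f_*+\|v_n\|^2/(2\alpha)$ grows by at most the factor $1+\alpha L$ per step. Since $v_0=0$, this gives $\cW\le(1+\alpha L)^N\le\exp(64\kappa a^2N)$.
\end{proof}

\subsection{Proof of Theorem \ref{random}}
\begin{proof}
The parameters satisfy $(1-\beta)^2/(4\beta)=\nu=(1-\delta)\alpha\mu$. The inequality in \eqref{rho} follows from $\sqrt\beta\le1-\sqrt\nu+\nu/2$ and $\rho\le\sqrt\beta+\nu/(2\delta)$.

\emph{Part (i).} The array is a function of $\tau_0,\dots,\tau_{N-1}$, which gives the entropy bound. Lemma~\ref{quad} gives the bound on $\cQ$. Next,
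\[
\frac1\beta\ge1+2\sqrt\nu\ge\max\Big\{1+\frac{\alpha L}K,\ 1+\frac{\delta(1-\delta)}\kappa\Big\}.
\]
Let $\mathcal L_n=f(x^n)-f_*+\|v_n\|^2/(2\alpha\beta)$. Lemma~\ref{energy} yields
\begin{equation}\label{decay}
\E_n\mathcal L_{n+1}\le\Big(1+\frac{\delta(1-\delta)}\kappa\Big)^{-1}\mathcal L_n ,
\end{equation}
and the bound on $\cW$ follows.

\emph{Part (ii).} We follow the two stages of \cite{FY}: first convergence, then linearization at the limit. An additional step is needed because the limit depends on the whole random sequence.

\emph{Step 1: convergence.} By \eqref{decay}, $\E\|v_n\|$ decays geometrically. Moreover
\[
\E\|y^n-x^n\|=\E\|v_n\|,\qquad\|x^{n+1}-y^n\|=\alpha\|\nabla f(y^n)\|\le\|v_n\|+\|v_{n+1}\|/\beta .
\]
Hence the path $x^0,y^0,x^1,\dots$ almost surely has finite length. Its limit $x_\infty$ is a critical point, and so a minimizer. By the Borel--Cantelli lemma, almost surely $\tau_n\le n$ for all large $n$. If $\rho\ge1$, nothing more is needed, so assume that $\rho<1$.

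\emph{Step 2: linearization.} Fix such a trajectory. Let $B=\nabla^2f(x_\infty)$, let $B^+$ be its pseudoinverse, and let $\Pi_B$ be the orthogonal projection onto its range. Expanding \eqref{PL} along an eigenvector with eigenvalue $\lambda\ge0$ gives $\lambda^2\ge\mu\lambda$. Thus $B$ belongs to the compact set $\mathcal B$ of symmetric matrices with spectrum in $\{0\}\cup[\mu,L]$. Since $f\in C^2$,
\begin{equation}\label{taylor}
\nabla f(y)-\nabla f(x)=B(y-x)+o(\|y-x\|)\qquad\text{as }x,y\to x_\infty .
\end{equation}
Apply this to $x^n$ and a nearest minimizer, and use \eqref{EB}. We obtain
\[
(I-\Pi_B)\nabla f(x^n)=o(\|\nabla f(x^n)\|),
\]
an alignment property also used in \cite{RB}. With $\xi_n=B^+\nabla f(x^n)$, it gives $\nabla f(x^n)=B\xi_n+o(\|\xi_n\|)$. Put $X_n=(\xi_n,v_n)$. Two more applications of \eqref{taylor} give
\begin{align*}
\nabla f(y^n)&=B(\xi_n+\tau_nv_n)+o\big((1+\tau_n)\|X_n\|\big),\\
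\nabla f(x^{n+1})&=(I-\alpha B)\nabla f(y^n)+o\big((1+\tau_n)\|X_n\|\big).
\end{align*}
Writing the remainder as a rank-one matrix applied to $X_n$, we conclude that, for large $n$,
\begin{equation}\label{cocycle}
X_{n+1}=\big(G_B(\tau_n)+E_n\big)X_n,\qquad\|E_n\|=o(1+\tau_n),
\end{equation}
where
\[
G_B(\tau)(\xi,v)=\big((\Pi_B-\alpha B)(\xi+\tau v),\ \beta v-\alpha\beta B(\xi+\tau v)\big).
\]
In an eigenbasis of $B$, this map has the block $A_{\alpha\lambda}(\tau)$ for each eigenvalue $\lambda\ne0$, and the block $\operatorname{diag}(0,\beta)$ for each zero eigenvalue.

\emph{Step 3: the random limit.} Fix $\rho'\in(\rho,1)$ and a nonrandom $B'\in\mathcal B$. By Lemma~\ref{quad} and $\beta\le\rho$, there is $k$ with
\[
\E\|G_{B'}(\tau_{k-1})\cdots G_{B'}(\tau_0)\|<(\rho')^k .
\]
For $\eta>0$ and $l\ge0$, let $\Xi_l$ be the supremum of $\|M_{lk+k-1}\cdots M_{lk}\|$ over all matrices with $\|M_i-G_{B'}(\tau_i)\|\le\eta(1+\tau_i)$. These variables are independent and identically distributed. By dominated convergence we can fix $\eta$ with $\E\,\Xi_0<(\rho')^k$. For each $l_0$, the series $\sum_{l>l_0}(\rho')^{-kl}\Xi_{l_0}\cdots\Xi_{l-1}$ then has finite expectation. Hence, almost surely,
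\begin{equation}\label{products}
\Xi_{l_0}\cdots\Xi_{l-1}=O\big((\rho')^{kl}\big)\quad\text{as }l\to\infty,\qquad\text{for every }l_0 .
\end{equation}

The projection $\Pi_B$ is continuous on $\mathcal B$, because of the spectral gap. So $B'$ has a neighborhood in $\mathcal B$ on which $\|G_B(\tau)-G_{B'}(\tau)\|\le\frac\eta2(1+\tau)$ for all $\tau\ge0$. Finitely many such neighborhoods cover $\mathcal B$, and almost surely \eqref{products} holds for all their centers.

The Hessian $B$ of our trajectory lies in one of these neighborhoods. For the corresponding center, \eqref{cocycle} gives $\|X_{(l+1)k}\|\le\Xi_l\|X_{lk}\|$ for all large $l$. Between two multiples of $k$, the norm grows by at most a polynomial in $n$, since eventually $\tau_n\le n$. Hence $\limsup_n\|X_n\|^{1/n}\le\rho'$.

Finally, $\|x^{n+1}-x^n\|=O((1+\tau_n)\|X_n\|)$. Summing the tail gives $\limsup_n\|x^n-x_\infty\|^{1/n}\le\rho'$. Let $\rho'$ decrease to $\rho$ along a sequence.
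\end{proof}

\section{Examples and consequences}\label{S4}

\subsection{Locally optimal NAG and deterministic schedules}
Consider NAG with the parameters of \cite{FY}. For every $\lambda\in[\mu,L]$, its iteration matrix has spectral radius at most $1-2/\sqrt{3\kappa+1}<e^{-1/\sqrt\kappa}$ \cite[Proposition 1]{LRP}. By compactness of $[\mu,L]$, we have $\cQ\le e^{-2N/\sqrt\kappa}$ for all large $N$. If $\kappa\ge C_0^2$, Theorem~\ref{lower} then gives
\[
\cW\ge c_0e^{c_0N}.
\]
Thus the restriction on the starting point in \cite{FY} cannot be traded for any global bound that is subexponential in $N$ and uniform over $\PL$.

The function in Theorem~\ref{lower} depends on the method and on $N$. In Hilbert space, one function serves for countably many methods and all horizons. By a \emph{schedule} we mean a sequence of deterministic fixed-step methods, one for each $N$, such as the truncations of an infinite recursion. We write $\cQ_N$ and $x_N^{\rm out}$ for the corresponding quantities.

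\begin{corollary}\label{single}
Let $\kappa\ge C_0^2$, and consider countably many schedules, each satisfying
\[
\limsup_{N\to\infty}\cQ_N^{1/(2N)}<e^{-C_0/\kappa}.
\]
There are $x^0\in\ell^2$ and a function $f:\ell^2\to\R$, with an $L$-Lipschitz gradient and a unique minimizer and satisfying \eqref{PL}, such that $f(x_N^{\rm out})\to\infty$ exponentially fast for every one of the schedules.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{lower} with $a=C_0/\kappa$ to the $k$th schedule and each sufficiently large $N$. Rescale the resulting function $f_{k,N}$ so that its initial value is $2^{-k}N^{-2}$. By \eqref{EB} and smoothness, $\frac\mu2\|x\|^2\le f_{k,N}(x)\le\frac L2\|x\|^2$. Hence the starting points form a vector $x^0$ in the Hilbert direct sum, on which $f=\sum f_{k,N}$ is well defined. The smoothness and PL inequalities pass to the sum. For the $k$th schedule and large $N$,
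\[
f(x_N^{\rm out})\ge c_02^{-k}N^{-2}\exp(c_0C_0^2N/\kappa).\qedhere
\]
\end{proof}

For fixed $\mu$ and $L$, only countably many schedules can be generated by finite programs. So one function makes all the locally accelerated ones diverge. In particular, no pseudorandom generator with a fixed finite seed can replace the variables $\tau_n$ in \eqref{RNAG} and retain both properties.

\subsection{Methods designed for convex problems}
The lower bound also applies to methods that make no reference to $\mu$. On smooth convex problems GD has an error of order $1/N$. Improving it by a factor $T$, even on quadratics alone, costs a factor exponential in $T$ on nonconvex functions.

\begin{corollary}\label{convex}
Let $e^2C_0\le T\le N$. Suppose that a deterministic fixed-step method guarantees
\[
f(x^{\rm out})-f_*\le\frac{L\dist(x^0,\mathcal S)^2}{2TN}
\]
for all convex quadratic forms with $L$-Lipschitz gradient. Then, for $\mu=e^2L/(TN)$, it has $\cW\ge c_0\exp(c_0T/e^2)$.
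\end{corollary}

\begin{proof}
The assumption gives $\lambda p_N(\lambda)^2\le L/(TN)$ on $(0,L]$, so $\cQ\le e^{-2}$. Take $a=1/N$. Then $\kappa a=T/e^2\ge C_0$, $\kappa a^2\le1$ and $\kappa a^2N=T/e^2$. Apply Theorem~\ref{lower}.
\end{proof}

Every deterministic fixed-step method with Nesterov's $O(1/N^2)$ rate can therefore multiply the optimality gap of a smooth PL function by $e^{\Omega(N)}$.

\section{Conclusion}\label{S5}
Under the PL inequality, a deterministic fixed-step method with local rate $e^{-a}$, where $a\ge C_0/\kappa$, has a worst-case growth exponent of order at least $\kappa a^2$, and NAG attains this order. The instability can be removed without safeguards, but only by randomness supplied at a positive rate. A random extrapolation length is enough, and it extends accelerated asymptotic convergence on $C^2$ functions to every starting point.

Three points remain open. For stable acceleration, the necessary entropy per step lies between a constant and $2+\frac12\log\kappa$, and we have not closed this gap. The leading constant in \eqref{rho} approaches $1$, while that of the local rate \eqref{FYrate} is $2/\sqrt3$; we do not know the best constant for a stable method. Finally, the dimension in Theorem~\ref{lower} grows with $N$, and the function in Corollary~\ref{single} is only shown to be $C^{1,1}$. We do not know whether the same trade-off holds for all methods in a fixed dimension.

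\begin{thebibliography}{99}\small

\bibitem{AS} Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. In: International Conference on Machine Learning (2016)

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. \textbf{184}, 71--120 (2020)

\bibitem{DT} Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. \textbf{145}, 451--482 (2014)

\bibitem{Even} Even, M., Berthier, R., Bach, F., Flammarion, N., Gaillard, P., Hendrikx, H., Massouli\'e, L., Taylor, A.: A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. In: Advances in Neural Information Processing Systems (2021)

\bibitem{FY} Feng, Z., Yuan, H.: Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz inequality. arXiv:2603.21516 (2026)

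\bibitem{GTD} Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)

\bibitem{Hermant1} Hermant, J., Aujol, J.-F., Dossal, C., Huang, L., Rondepierre, A.: Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533 (2025)

\bibitem{Hermant2} Hermant, J., Aujol, J.-F., Dossal, C., Huang, L., Rondepierre, A., Waldspurger, I.: Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504 (2026)

\bibitem{JNJ} Jin, C., Netrapalli, P., Jordan, M.I.: Accelerated gradient descent escapes saddle points faster than gradient descent. In: Conference on Learning Theory (2018)

\bibitem{KNS} Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. In: ECML PKDD, pp.~795--811. Springer (2016)

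\bibitem{KW} Kassing, S., Weissmann, S.: Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--\L ojasiewicz inequality. arXiv:2410.16849 (2024)

\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. \textbf{26}, 57--95 (2016)

\bibitem{PS} Pokutta, S., Stellato, B.: The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125 (2026)

\bibitem{Polyak} Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. \textbf{3}(4), 864--878 (1963)

\bibitem{Ransford} Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)

\bibitem{RB} Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Math. Program. \textbf{213}, 151--199 (2025)

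\bibitem{Rock} Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pacific J. Math. \textbf{17}, 497--510 (1966)

\bibitem{Stein} Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)

\bibitem{UPS} Ugrinovskii, V., Petersen, I.R., Shames, I.: Global convergence and asymptotic optimality of the heavy ball method for a class of nonconvex optimization problems. IEEE Control Syst. Lett. \textbf{6}, 2449--2454 (2022)

\bibitem{US} Ushiyama, K., Sato, S.: A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050 (2026)

\bibitem{VSL} Van Scoy, B., Lessard, L.: The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168 (2025)

\bibitem{YFL} Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak--\L ojasiewicz functions. In: Conference on Learning Theory, pp.~2948--2968. PMLR (2023)

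\bibitem{ZC} Zhang, Q., Cutkosky, A.: Random scaling and momentum for non-smooth non-convex optimization. In: International Conference on Machine Learning (2024)

\end{thebibliography}
\end{document}
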